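# A sharp inertia threshold for pseudocontractive mappings in a viscosity projection and contraction method with non-vanishing relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jolaoso and Aphane proposed an inertial viscosity projection and contraction method for finding a solution of a pseudomonotone variational inequality that is also a fixed point of a κ-strict pseudocontraction. We study whether it extends to Lipschitz pseudocontractions (κ = 1), assuming that the weight on the current iterate stays bounded away from one. If the inertial parameters have upper limit at most 1/2, a linear problem in $\mathbb R^4$ defeats every choice of the averaging parameters. Conversely, for each constant inertia above 1/2, the other parameters can be chosen so that the method converges strongly for all Lipschitz pseudocontractions and all Lipschitz, pseudomonotone, sequentially weakly continuous operators having a common solution. This needs one evaluation of the pseudocontraction per iteration and no Lipschitz constant. We also find, up to its boundary, the region of constant inertia, weight and relaxation for which some constant averaging parameter works. For κ < 1, vanishing inertia and constant weight, we find the exact range of a constant averaging parameter.

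**MSC:** 47J25; 47H09; 65K15; 90C33

**Keywords:** Variational inequalities; Pseudomonotone; Pseudocontractive mapping; Inertial method; Lower bound; Strong convergence

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A,T:H\to H$. Write $VI(C,A)$ for the set of $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$, and $F(T)$ for the fixed point set of $T$. We consider the problem

$$\text{find } x\in Sol:=VI(C,A)\cap F(T).\tag{1.1}$$

For the variational inequality alone, the projection and contraction method of He [10] moves a point $w$ to the point $z$ given by

$$\begin{cases}y=P_C(w-\lambda Aw),\\ d=w-y-\lambda(Aw-Ay),\\ z=w-\gamma\dfrac{\langle w-y,d\rangle}{\|d\|^2}\,d\qquad(z=w\text{ if }d=0),\end{cases}\tag{1.2}$$

where $\gamma\in(0,2)$. Dong et al. [9] added inertia and a nonexpansive mapping $T$, and proved weak convergence. Jolaoso and Aphane [13] chose $\lambda$ by a line search and added the viscosity term of Moudafi [15]. Their method is

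$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n\text{ is obtained from }w_n\text{ by (1.2)},\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+(1-\alpha_n-\beta_n)\big(\delta_nz_n+(1-\delta_n)Tz_n\big).\end{cases}\tag{1.3}$$

Their strong convergence theorem treats pseudomonotone $A$ and κ-strictly pseudocontractive $T$. It requires $\liminf\delta_n>\kappa$ and the vanishing inertia condition

$$\theta_n\|x_n-x_{n-1}\|=o(\alpha_n).\tag{1.4}$$

The abstract of [13] speaks of pseudocontractive mappings, but the condition on $\delta_n$ cannot hold when $\kappa=1$.

The case $\kappa=1$ is known to be different. Chidume and Mutangadura [6] showed that the Mann iteration can fail for a Lipschitz pseudocontraction. Ishikawa [12] obtained convergence with two evaluations of $T$ per step, and Yao et al. [20] used this device for (1.1). One evaluation suffices when the variational inequality is absent. Indeed, the regularized iteration of Bruck [4] and of Chidume and Zegeye [7] converges strongly, and it is (1.3) with $A=0$, $C=H$, $\theta_n=0$, constant $f$ and $\delta_n\to1$. It is therefore natural to expect that (1.3) reaches $\kappa=1$ when $\delta_n\to1$ at a suitable speed.

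In this paper we show that this expectation is false, and that the deciding parameter is the inertia. Under Assumption 3.1, which includes $\limsup\beta_n<1$, we prove the following.

1. If $\limsup\theta_n\le1/2$, there is a linear problem in $\mathbb R^4$ with $\kappa=1$ on which (1.3) fails for every sequence $\{\delta_n\}$ (Theorem 4.2). No regularity of the parameter sequences is assumed.

2. For constant $\beta$ and $\theta$, put $m=(1-\beta)\theta$ and
$$\Theta=\frac{\gamma}{2-\gamma}+\frac{(1-m)^2}{(\beta-m)(1+m)}\quad\text{if }m<\beta,\qquad\Theta=\infty\quad\text{otherwise}.\tag{1.5}$$
If $\Theta<1$, then (1.3) converges strongly for every Lipschitz pseudocontraction, with a constant $\delta$ close enough to one or with a self-adaptive $\delta_n$ (Theorem 3.6 and Corollary 3.7). If $\Theta>1$, each constant $\delta$ fails on some planar problem (Theorem 4.4). One can choose $\beta,\gamma$ with $\Theta<1$ exactly when $\theta>1/2$.

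3. For $\kappa<1$, constant $\beta,\delta$ and inertia satisfying (1.4), convergence holds for all problems exactly when $\delta\ge\delta^*$, where $\delta^*<\kappa$ is explicit (Theorems 3.8 and 4.4).

The positive result uses a particular feature of (1.3): the weight $\beta_n$ multiplies $x_n$ and not $w_n$. The operators are thus evaluated with extrapolation $\theta$, while the iterates carry only the momentum $(1-\beta)\theta$. For $\beta$ near one, the method resembles the reflected gradient method of Malitsky [14].

The value 1/2 is familiar for reflected and optimistic methods with one monotone operator and constant parameters; see [16] and [18, Sect. 2.1]. Here the lower bound must also exclude the variable schedules that succeed in [4, 7], and the convergence proof must handle the step (1.2), which need not be continuous. For $\theta=0$, the open range $\delta>\delta^*$ corresponds to the composition rules of Bartz et al. [2] and Cegielski [5]. The endpoint needs a further argument. Tightness of such rules for averaged operators was shown by planar geometry in [11].

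## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence. The metric projection $P_Cx$ is the point of $C$ satisfying $\langle x-P_Cx,y-P_Cx\rangle\le0$ for all $y\in C$.

**Definition 2.1** The operator $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in H$. For $\kappa\in[0,1]$, the mapping $T$ is *κ-pseudocontractive* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2\qquad\forall x,y\in H.$$
It is a *strict pseudocontraction* if $\kappa<1$, and a *pseudocontraction* if $\kappa=1$.

With $B=I-T$, the last inequality is equivalent to
$$2\langle Bx-By,x-y\rangle\ge(1-\kappa)\|Bx-By\|^2.\tag{2.1}$$
We also use, for every real $t$, the identity
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.2}$$

**Lemma 2.2** ([3, Chap. 20]) *A continuous monotone operator $B:H\to H$ is maximally monotone. In particular, its zero set is closed and convex, and $x_k\rightharpoonup x$ and $Bx_k\to0$ imply $Bx=0$.*

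**Lemma 2.3** ([8]) *Let $A$ be continuous and pseudomonotone. A point $x\in C$ lies in $VI(C,A)$ if and only if $\langle Ay,y-x\rangle\ge0$ for all $y\in C$. In particular, $VI(C,A)$ is closed and convex.*

**Lemma 2.4** ([17]) *Let $W_n\ge0$, $c_n\in(0,1)$, $\sum c_n=\infty$ and $W_{n+1}\le(1-c_n)W_n+c_nb_n$. Suppose that $\limsup_kb_{n_k}\le0$ for every subsequence with $\liminf_k(W_{n_k+1}-W_{n_k})\ge0$. Then $W_n\to0$.*

## 3 Main results

This section contains the convergence theorems. The matching lower bounds are in Section 4.

**Assumption 3.1**

A. $C\subset H$ is nonempty, closed and convex.

B. $A$ is pseudomonotone, $L_A$-Lipschitz and sequentially weakly continuous.

C. $T$ is κ-pseudocontractive with $\kappa\in[0,1]$, and $B=I-T$ is $L$-Lipschitz.

D. $Sol\neq\emptyset$.

E. $f:H\to H$ is a contraction with constant $\rho\in[0,1)$.

F. The parameters satisfy:
- $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
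- $\beta_n\in(0,1-\alpha_n)$ and $\limsup\beta_n<1$;
- $\theta_n\ge0$ and $\delta_n\in[0,1)$.

The condition $\limsup\beta_n<1$ is not listed in [13]. It is used there when the factor $1-\alpha_n-\beta_n$ is dropped in deriving [13, (3.16)].

By Lemmas 2.2 and 2.3, $Sol$ is closed and convex. We denote by $\bar x$ the unique fixed point of the contraction $P_{Sol}f$.

**Algorithm 3.2** ([13])

*Initialization:* Fix $\gamma\in(0,2)$, $\sigma>0$, $l,\mu\in(0,1)$ and $x_0,x_1\in H$.

*Step 1:* Put $w_n=x_n+\theta_n(x_n-x_{n-1})$. Let $\lambda_n$ be the largest number in $\{\sigma,\sigma l,\sigma l^2,\dots\}$ for which $y_n=P_C(w_n-\lambda_nAw_n)$ satisfies
$$\lambda_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|.$$

*Step 2:* Compute $d_n,z_n$ by (1.2) and $x_{n+1}$ by (1.3). Increase $n$ and return to Step 1.

We omit the stopping test $y_n=w_n$ of [13], since it does not certify that $w_n\in F(T)$.

When $\delta_n=\delta$, we use the notation
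$$Q=\frac{2-\gamma}{\gamma},\qquad\chi=\frac{\kappa-\delta}{1-\delta},\qquad u_n=w_n-z_n,\qquad v_n=(1-\delta)Bz_n,\qquad t_n=z_n-v_n.$$
Thus $t_n=\delta z_n+(1-\delta)Tz_n$. The first two lemmas are standard (see [10, 13, 19]), and we include their short proofs.

**Lemma 3.3** *We have $\lambda_n\ge\min\{\sigma,\mu l/L_A\}$ and $\gamma(1-\mu)\|w_n-y_n\|\le(1+\mu)\|u_n\|$. Moreover,*
$$\|z_n-\bar x\|^2\le\|w_n-\bar x\|^2-Q\|u_n\|^2,\qquad\|t_n-\bar x\|^2\le\|z_n-\bar x\|^2+\chi\|v_n\|^2.\tag{3.1}$$

*Proof* Every $\lambda\le\mu/L_A$ passes the line search, which gives the first claim. The second follows from $\langle w_n-y_n,d_n\rangle\ge(1-\mu)\|w_n-y_n\|^2$ and $\|d_n\|\le(1+\mu)\|w_n-y_n\|$.

The projection inequality and pseudomonotonicity give
$$\langle d_n,y_n-\bar x\rangle=\langle w_n-\lambda_nAw_n-y_n,y_n-\bar x\rangle+\lambda_n\langle Ay_n,y_n-\bar x\rangle\ge0.$$
Hence $\langle u_n,w_n-\bar x\rangle\ge\|u_n\|^2/\gamma$, which is the first inequality in (3.1). The second is equivalent to $2\langle v_n,z_n-\bar x\rangle\ge(1-\chi)\|v_n\|^2$, and this follows from (2.1). □

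**Lemma 3.4** *Suppose that, along a subsequence, $w_n$ is bounded, $u_n\to0$ and $v_n\to0$. Then $\limsup\langle f(\bar x)-\bar x,w_n-\bar x\rangle\le0$ along that subsequence.*

*Proof* It suffices to show that each weak cluster point $q$ lies in $Sol$. Pass to a subsequence with $w_n\rightharpoonup q$. Then $z_n\rightharpoonup q$, so $q\in F(T)$ by Lemma 2.2. Also $w_n-y_n\to0$, so $y_n\rightharpoonup q$ and $q\in C$. If $Aq=0$, we are done.

Otherwise $\liminf\|Ay_n\|\ge\|Aq\|>0$. Fix $y\in C$. The projection inequality, the lower bound on $\lambda_n$ and the Lipschitz continuity of $A$ give $\epsilon_n:=\max\{0,\langle Ay_n,y_n-y\rangle\}\to0$. The points $y'_n=y+\epsilon_nAy_n/\|Ay_n\|^2$ converge to $y$ and satisfy $\langle Ay_n,y_n'-y_n\rangle\ge0$. Hence $\langle Ay_n',y_n'-y_n\rangle\ge0$, and in the limit $\langle Ay,y-q\rangle\ge0$. Lemma 2.3 gives $q\in VI(C,A)$. □

The next identity uses an energy of the type introduced by Alvarez and Attouch [1]. For constants $\beta\in(0,1)$ and $\theta\ge0$, put
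$$a=1-\beta,\qquad m=a\theta,\qquad S=\frac{(\beta-m)(1+m)}{(1-m)^2}\quad(m<1).$$
Then $\Theta=1/Q+1/S$ when $m<\beta$.

**Lemma 3.5** *Let $m<1$ and let $\{x_n\}$ be any sequence in $H$. Put $w_n=x_n+\theta(x_n-x_{n-1})$ and*
$$s_n=\frac{x_{n+1}-\beta x_n}{a},\qquad E_n=(1-m)(x_n-s_n)=\frac{1-m}{a}(x_n-x_{n+1}),$$
$$a\Lambda_n=\|x_n-\bar x\|^2-m\|x_{n-1}-\bar x\|^2+m(1+\theta)\|x_n-x_{n-1}\|^2.$$
*Then*
$$\Lambda_{n+1}-\Lambda_n=\|s_n-\bar x\|^2-\|w_n-\bar x\|^2-S\|E_n\|^2.\tag{3.2}$$
*If $\theta>0$, then also $a\Lambda_n\ge(\beta-m)\|x_n-\bar x\|^2$.*

*Proof* Let $\Gamma_n=\|x_n-\bar x\|^2$ and $\Delta_n=x_n-x_{n-1}$. By (2.2),
$$a\|s_n-\bar x\|^2=\Gamma_{n+1}-\beta\Gamma_n+\frac\beta a\|\Delta_{n+1}\|^2,$$
$$a\|w_n-\bar x\|^2=(a+m)\Gamma_n-m\Gamma_{n-1}+m(1+\theta)\|\Delta_n\|^2.$$
Subtracting and using $\beta-am(1+\theta)=(\beta-m)(1+m)$ gives (3.2). The last claim follows from $\Gamma_{n-1}\le(1+1/\theta)\Gamma_n+(1+\theta)\|\Delta_n\|^2$. □

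We can now prove strong convergence with constant inertia. Condition (1.4) is not assumed.

**Theorem 3.6** *Let Assumption 3.1 hold with $\beta_n=\beta$, $\theta_n=\theta>0$ and $\delta_n=\delta<\kappa\le1$. Suppose that $\chi\Theta<1$ and*
$$m(1-\delta)L\le\ell:=\frac{(1-\chi\Theta)(1-m)^2}{14}\sqrt{\frac{\chi}{Q}}.\tag{3.3}$$
*Then the sequence generated by Algorithm 3.2 converges strongly to $\bar x$.*

*Proof* We consider only large $n$, and we use (3.3) only through
$$m\|v_n-v_{n-1}\|\le\ell\|z_n-z_{n-1}\|.\tag{3.4}$$
Put $\vartheta=\chi\Theta$, $\eta=(1-\vartheta)/2$, $Q'=Q/\chi$ and $S'=S/\chi$. Then $m<\beta$ and $1/Q'+1/S'=\vartheta<1$, so $Q',S'>1$. With the notation of Lemma 3.5, let
$$D_n=Q'\|u_n\|^2+S'\|E_n\|^2,\qquad R_n=D_n+D_{n-1}+D_{n-2},\qquad\tau_n=\frac{\alpha_n}{a-\alpha_n}.$$
The iteration gives
$$\pi_n:=s_n-t_n=\tau_n\big(f(x_n)-s_n\big),\qquad E_n=mE_{n-1}+(1-m)(u_n+v_n-\pi_n).\tag{3.5}$$
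Since $\|s_n-\bar x\|^2\le\|t_n-\bar x\|^2+2\langle\pi_n,s_n-\bar x\rangle$, relations (3.1) and (3.2) yield
$$\Lambda_{n+1}-\Lambda_n\le\chi\big(\|v_n\|^2-D_n\big)+2\langle\pi_n,s_n-\bar x\rangle.\tag{3.6}$$

*Step 1: an estimate for $\|v_n\|^2$.* We have
$$z_n-z_{n-1}=\frac{mE_{n-2}-(a+m)E_{n-1}}{1-m}-u_n+u_{n-1}.$$
Since $a+m<1$, it follows that
$$\|z_n-z_{n-1}\|^2\le\frac{4R_n}{(1-m)^2}.\tag{3.7}$$
Let $e_n=\|v_n-E_n\|$. By (3.5),
$$v_n-E_n=m(v_{n-1}-E_{n-1})+m(v_n-v_{n-1})-(1-m)(u_n-\pi_n).$$
Together with (3.4) and (3.7), this gives
$$e_n\le me_{n-1}+(1-m)b_n,\qquad b_n:=\|u_n\|+\|\pi_n\|+\frac{2\eta}{7}\sqrt{\frac{R_n}{Q'}}.$$
By convexity, $e_n^2\le b_n^2+\frac m{1-m}(e_{n-1}^2-e_n^2)$. The Cauchy–Schwarz inequality gives
$$\|v_n\|^2\le(e_n+\|E_n\|)^2\le\vartheta\big(Q'e_n^2+S'\|E_n\|^2\big).$$
We estimate $\vartheta b_n^2$ by Young's inequality in the form $\vartheta(x+y)^2\le(1-\eta)x^2+y^2/\eta$, with $x=\|u_n\|$. Since $8/49<1/6$, we obtain
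$$\|v_n\|^2\le(1-\eta)D_n+\frac\eta6R_n+\frac{2Q'}\eta\|\pi_n\|^2+c_0(e_{n-1}^2-e_n^2),\qquad c_0=\frac{\vartheta Q'm}{1-m}.\tag{3.8}$$

*Step 2: a Lyapunov inequality.* Define
$$W_n=\frac{\Lambda_n}\chi+\frac\eta3(2D_{n-1}+D_{n-2})+c_0e_{n-1}^2.$$
By Lemma 3.5, $W_n\ge\frac{\beta-m}{a\chi}\|x_n-\bar x\|^2$. By (3.6) and (3.8),
$$W_{n+1}-W_n\le-\frac\eta6R_n+\frac{2Q'}\eta\|\pi_n\|^2+\frac2\chi\langle\pi_n,s_n-\bar x\rangle.\tag{3.9}$$

Let $G_n=\|s_n-\bar x\|^2$, and let $M$ denote constants independent of $n$. Both $\|x_n-s_n\|^2$ and $\|x_n-x_{n-1}\|^2$ are at most $MR_n$. Therefore
$$\|\pi_n\|^2\le M\tau_n^2(1+G_n+R_n),$$
$$\langle f(x_n)-s_n,s_n-\bar x\rangle\le-\frac{1-\rho}2G_n+MR_n+\langle f(\bar x)-\bar x,s_n-\bar x\rangle.$$
Solving (3.5) for $v_n$, and then using (3.4) and (3.7) for $v_{n-1}$, we find
$$\|v_n\|^2+e_{n-1}^2\le M(R_n+\|\pi_n\|^2).\tag{3.10}$$
Consequently $W_n\le M(G_n+R_n+\tau_n^2)$. We insert these bounds in (3.9). Since $\tau_n\to0$, there is $c>0$ such that, for all large $n$,
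$$W_{n+1}\le(1-c\tau_n)W_n-cR_n+\tau_n\Big[-cG_n+\frac2\chi\langle f(\bar x)-\bar x,s_n-\bar x\rangle+M\tau_n\Big].\tag{3.11}$$

*Step 3: convergence.* The bracket in (3.11) is bounded above because of the term $-cG_n$. Hence $\{W_n\}$ is bounded, and so are $\{x_n\}$, $\{w_n\}$ and $\{s_n\}$. In particular, $\pi_n\to0$.

Take a subsequence with $\liminf(W_{n_k+1}-W_{n_k})\ge0$. By (3.11), $R_{n_k}\to0$. Thus $u_{n_k}\to0$, and $v_{n_k}\to0$ by (3.10). Since $s_n-w_n=\pi_n-u_n-v_n$, Lemma 3.4 shows that the bracket has nonpositive upper limit along this subsequence. As $\sum\tau_n=\infty$, Lemma 2.4 gives $W_n\to0$. □

For $\kappa=1$ we have $\chi=1$, so $\ell$ depends only on $\beta,\gamma,\theta$. This allows $\delta$ to be found during the run.

**Corollary 3.7** *Let Assumption 3.1 hold with $\kappa=1$, $\beta_n=\beta$, $\theta_n=\theta$ and $\Theta<1$. Choose $\delta_1=\delta_2\in[0,1)$, and for $n\ge2$ put*
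$$\delta_{n+1}=\begin{cases}\delta_n,&\text{if }m(1-\delta_n)\|Bz_n-Bz_{n-1}\|\le\ell\|z_n-z_{n-1}\|,\\ (1+\delta_n)/2,&\text{otherwise.}\end{cases}$$
*Then $x_n\to\bar x$ strongly. For given $\theta$, there exist $\beta,\gamma$ with $\Theta<1$ if and only if $\theta>1/2$.*

*Proof* Each failure of the test halves $1-\delta_n$, and no failure occurs once $m(1-\delta_n)L\le\ell$. So $\delta_n$ is eventually constant and (3.4) eventually holds. The proof of Theorem 3.6 then applies.

Some $\gamma>0$ gives $\Theta<1$ exactly when $(\beta-m)(1+m)>(1-m)^2$. This fails for $\theta=0$. For $\theta>0$ it rearranges to
$$1-\beta<\frac{2\theta-1}{\theta(2\theta+1)},\tag{3.12}$$
which has a solution $\beta\in(0,1)$ exactly when $\theta>1/2$. □

We return to the setting of [13], where the inertia vanishes. Here the boundary case can be included, and no condition like (3.3) is needed.

**Theorem 3.8** *Let Assumption 3.1 and (1.4) hold with $\kappa<1$, $\beta_n=\beta$ and $\delta_n=\delta$. If*
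$$\delta\ge\delta^*:=\kappa-(1-\kappa)\Big(\frac\gamma{2-\gamma}+\frac{1-\beta}\beta\Big)^{-1},$$
*then $x_n\to\bar x$ strongly.*

*Proof* The hypothesis says that $\chi\le\chi_0:=Q\beta/(Q+\beta)$. The gaps in the two inequalities (3.1) are
$$I_n=2\langle u_n,z_n-\bar x\rangle+(1-Q)\|u_n\|^2\ge0,\qquad J_n=2\langle v_n,z_n-\bar x\rangle+(\chi-1)\|v_n\|^2\ge0.$$
Put
$$\begin{aligned}N_n&=I_n+J_n+Q\|u_n\|^2-\chi\|v_n\|^2+\beta\|u_n+v_n\|^2\\&=I_n+J_n+(Q+\beta)\Big\|u_n+\frac{\chi_0}Qv_n\Big\|^2+(\chi_0-\chi)\|v_n\|^2\ge0.\end{aligned}$$
Let $\beta_n'=\beta/(1-\alpha_n)\in[\beta,1)$ and $x_n'=\beta_n'w_n+(1-\beta_n')t_n$. By (2.2) and (1.4),
$$\|x_n'-\bar x\|^2\le\|w_n-\bar x\|^2-(1-\beta_n')N_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)x_n'+o(\alpha_n).$$
Hence $\|x_{n+1}-\bar x\|\le(1-(1-\rho)\alpha_n)\|x_n-\bar x\|+O(\alpha_n)$, so all the sequences are bounded. With $\Gamma_n=\|x_n-\bar x\|^2$, we then obtain
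$$\Gamma_{n+1}\le(1-(1-\rho)\alpha_n)\Gamma_n-(1-\beta-\alpha_n)N_n+2\alpha_n\langle f(\bar x)-\bar x,x_{n+1}-\bar x\rangle+o(\alpha_n).$$

Consider a subsequence with $\liminf(\Gamma_{n_k+1}-\Gamma_{n_k})\ge0$. Along it $N_n\to0$, so $I_n$, $J_n$ and $Qu_n+\chi_0v_n$ tend to zero. If $\chi<\chi_0$, then $v_n\to0$ directly. If $\chi=\chi_0$, then
$$QI_n+\chi J_n=-\chi\Big(1-\frac\chi Q\Big)\|v_n\|^2+o(1),$$
and again $v_n\to0$ because $0<\chi_0<Q$. In both cases $u_n\to0$ and $x_{n+1}-w_n\to0$ along the subsequence. Lemmas 3.4 and 2.4 give $\Gamma_n\to0$. □

**Remark 3.9**

(a) Corollary 3.7 also covers every strict pseudocontraction. It uses one evaluation of $T$ per iteration and none of the constants $\kappa$, $L$, $L_A$. One admissible choice is $\beta=9/10$, $\theta=2$, $\gamma=1/4$, for which $\Theta=19/21$.

(b) The inequality $\Theta<1$ forces $\gamma<1$. Maximizing the right side of (3.12) shows that it also forces $\beta>4\sqrt2-5\approx0.657$.

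## 4 Examples and lower bounds

The first example has two blocks that make incompatible demands on $\delta_n$. One block stays bounded only if $\sum_{n\le N}(1-\delta_n)^2=O(\sum_{n\le N}\alpha_n)$. Under that bound, the other block cannot reach the solution.

**Example 4.1** Let $H=C=\mathbb R\times\mathbb R\times\mathbb C\cong\mathbb R^4$. Fix $\nu>0$ with $\sigma\nu\le\mu$ and $g:=\gamma\sigma\nu\le1/40$. For $\varepsilon\in(0,1)$ define
$$A(r,q,\zeta)=(0,\nu q,0),\qquad T(r,q,\zeta)=\big(r+\varepsilon q,\ q-\varepsilon r,\ (1-i\varepsilon)\zeta\big),$$
$$f(r,q,\zeta)=\big(1,0,(1-\varepsilon)\zeta\big),\qquad x_0=x_1=(1,1,1).$$
The operator $A$ is symmetric and positive semidefinite. The operator $I-T$ is skew and invertible, with norm $\varepsilon$. Thus Assumption 3.1 A–E holds with $\kappa=1$ and $Sol=\{0\}$.

**Theorem 4.2** *Let $\{\alpha_n\},\{\beta_n\},\{\theta_n\}$ satisfy Assumption 3.1 F and $\limsup\theta_n\le1/2$. There is $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$ and every sequence $\{\delta_n\}\subset[0,1]$, the sequence generated by Algorithm 3.2 on Example 4.1 does not converge to the solution.*

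Since $\varepsilon_0$ does not depend on $\{\delta_n\}$, the theorem also covers rules that choose $\delta_n$ adaptively.

*Proof* Write $x_n=(r_n,q_n,\zeta_n)$ and $w_n=(\hat r_n,\hat q_n,\hat\zeta_n)$. The line search accepts $\lambda_n=\sigma$, and (1.2) gives $z_n=(\hat r_n,(1-g)\hat q_n,\hat\zeta_n)$. Put
$$a_n=1-\alpha_n-\beta_n,\qquad m_n=a_n\theta_n,\qquad k_n=\varepsilon a_n(1-\delta_n)\in[0,\varepsilon].$$
The iteration becomes
$$r_{n+1}-r_n=m_n(r_n-r_{n-1})+\alpha_n(1-r_n)+(1-g)k_n\hat q_n,\tag{4.1}$$
$$q_{n+1}=(1-\alpha_n-ga_n)q_n+(1-g)m_n(q_n-q_{n-1})-k_n\hat r_n,\tag{4.2}$$
$$\zeta_{n+1}-\zeta_n=m_n(\zeta_n-\zeta_{n-1})-\varepsilon\alpha_n\zeta_n-ik_n\hat\zeta_n.\tag{4.3}$$

Choose $\underline a\in(0,1)$ and $n_0$ such that, for $n\ge n_0$,
$$a_n\ge\underline a,\qquad\alpha_n\le\frac1{40},\qquad\theta_n\le\frac12+\frac{\underline a}{128}<0.51.$$
For $n\ge n_0$ let $\omega_n=1+m_{n+1}+m_{n+1}m_{n+2}+\cdots$. Then $1\le\omega_n\le5/2$ and $\omega_n=1+m_{n+1}\omega_{n+1}$. For a real sequence $\{X_n\}$, put $X_n^*=X_n+m_n\omega_n(X_n-X_{n-1})$. Then
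$$X_{n+1}^*-X_n^*=\omega_n\big[X_{n+1}-X_n-m_n(X_n-X_{n-1})\big].\tag{4.4}$$

Suppose, for a contradiction, that $x_n\to0$. Below, sums run over $n_0<n\le N$, and $\mathcal A_N=\sum\alpha_n\to\infty$.

*Step 1: $\sum k_n^2=O(\mathcal A_N)$.* Put $\Delta_n=\zeta_n-\zeta_{n-1}$ and $\varrho_n=|\Delta_n|/|\zeta_n|$, so that $\varrho_1=0$. By (4.3),
$$|\Delta_{n+1}|\le j_n|\zeta_n|,\qquad j_n:=(1+\varepsilon)\theta_n\varrho_n+2\varepsilon.$$
If $j_n<1$, then $\zeta_{n+1}\ne0$ and $\varrho_{n+1}\le j_n/(1-j_n)$. Hence there is $K\ge10$, depending only on $\theta_1,\dots,\theta_{n_0}$, such that $\varrho_n\le K\varepsilon$ for $n\le n_0$ and all small $\varepsilon$.

If $K\varepsilon\le1/3$, this bound persists for all $n$. Indeed, for $n\ge n_0$ it gives $j_n\le\frac34K\varepsilon\le\frac14$, and so $\varrho_{n+1}\le K\varepsilon$.

Let $\Gamma_n=|\zeta_n|^2$. Taking the real inner product of (4.3) with $2\hat\zeta_n=2(\zeta_n+\theta_n\Delta_n)$ removes the term containing $k_n$ and gives
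$$\begin{aligned}\Gamma_{n+1}-\Gamma_n-m_n(\Gamma_n-\Gamma_{n-1})={}&|\Delta_{n+1}|^2-2\theta_n\langle\Delta_{n+1},\Delta_n\rangle\\&+m_n(1+2\theta_n)|\Delta_n|^2-2\varepsilon\alpha_n\langle\zeta_n,\hat\zeta_n\rangle.\end{aligned}$$
For $n>n_0$ define
$$Y_n=\Gamma_n^*-(\omega_{n-1}-\theta_{n-1}\omega_{n-1}^2)|\Delta_n|^2.$$
Since $\varrho_n\le K\varepsilon$, we have $\Gamma_n/2\le Y_n\le2\Gamma_n$ for small $\varepsilon$. This fixes $\varepsilon_0$, independently of $\{\delta_n\}$.

We now use (4.4), the relation $m_n\omega_n=\omega_{n-1}-1$, and the inequality $2\omega_n\langle\Delta_{n+1},\Delta_n\rangle\le\omega_n^2|\Delta_{n+1}|^2+|\Delta_n|^2$. Writing $\omega=\omega_{n-1}$, we get
$$Y_{n+1}-Y_n\ge c_n|\Delta_n|^2-10\varepsilon\alpha_n\Gamma_n,\qquad c_n=2\omega-1-\theta_{n-1}\omega^2-\theta_n.$$
Because $1+\underline a\theta_n\le\omega\le5/2$,
$$\begin{aligned}c_n&=\frac{(\omega-1)(3-\omega)}2+\Big(\frac12-\theta_n\Big)+\Big(\frac12-\theta_{n-1}\Big)\omega^2\\&\ge\frac{\underline a\,\theta_n}4+\frac12-\theta_n-\frac{7\underline a}{128}\ \ge\ \frac{\underline a}{16}.\end{aligned}$$
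The last inequality holds because the preceding expression decreases in $\theta_n$. Since $\varepsilon\le1/30$, it follows that
$$Y_{n+1}\ge Y_n\Big(1+\frac{\underline a}{32}\varrho_n^2\Big)(1-\alpha_n).$$
The sequence $\{Y_n\}$ is positive and bounded, so taking logarithms gives $\sum\varrho_n^2=O(\mathcal A_N)$. Finally, (4.3) together with $|\hat\zeta_n|\ge|\zeta_n|/2$ and $|\zeta_{n+1}|\le2|\zeta_n|$ gives $k_n\le4\varrho_{n+1}+2\varrho_n+2\alpha_n$. This proves Step 1.

*Step 2: $\sum\hat q_n^2=o(\mathcal A_N)$.* Put $\tilde q_n=q_n+2(q_n-q_{n-1})$, $b_n=\alpha_n+ga_n$ and $p_n=(1-g)m_n/2$. For $n\ge n_0$ we have $g\underline a\le b_n\le0.05$ and $0\le p_n\le0.255$. By (4.2),
$$q_{n+1}=(1-b_n-p_n)q_n+p_n\tilde q_n-k_n\hat r_n,$$
$$\tilde q_{n+1}=(1-3b_n-3p_n)q_n+3p_n\tilde q_n-3k_n\hat r_n.$$
The coefficients of $q_n$ and $\tilde q_n$ are nonnegative. Hence $h_n=\max\{|q_n|,|\tilde q_n|\}$ satisfies
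$$h_{n+1}\le(1-g\underline a)h_n+3k_n|\hat r_n|.$$
Therefore $\sum h_n^2=O\big(1+\sum k_n^2\hat r_n^2\big)$. This is $o(\mathcal A_N)$ by Step 1, since $\hat r_n\to0$. As $\hat q_n$ is a convex combination of $q_n$ and $\tilde q_n$, Step 2 follows.

*Step 3: the contradiction.* Summing (4.4) for $X_n=r_n$ and using (4.1), we obtain
$$r_{N+1}^*-r_{n_0+1}^*=\sum\omega_n\alpha_n(1-r_n)+(1-g)\sum\omega_nk_n\hat q_n.$$
The left side is bounded. The first sum is at least $(1-o(1))\mathcal A_N$, because $r_n\to0$. The second is $o(\mathcal A_N)$ by the Cauchy–Schwarz inequality and Steps 1 and 2. This is impossible. □

The second example shows that the constant $\Theta$ cannot be improved.

**Example 4.3** Let $0\le\delta<\kappa\le1$, $H=C=\mathbb C\cong\mathbb R^2$ and $f=0$. For $t\le0$ and small $\varepsilon>0$, define
$$Ax=\frac{i\varepsilon t}{\gamma\sigma}\,x,\qquad Tx=x-\frac{\psi}{1-\delta}\,x,\qquad\text{where}\quad\frac1\psi=\frac1{i\varepsilon(1-t)}+\frac{1-\chi}2.$$
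Then $A$ is monotone, (2.1) holds with equality, $L=O(\varepsilon)$ and $Sol=\{0\}$.

**Theorem 4.4** *Let Assumption 3.1 F hold with $\beta_n=\beta$, $\theta_n=\theta\ge0$ and $\delta_n=\delta<\kappa\le1$. If $\chi\Theta>1$, there is $t\le0$ such that, for all small $\varepsilon$, Algorithm 3.2 on Example 4.3 produces an unbounded sequence from some initial pair.*

*Proof* For small $\varepsilon$ the line search accepts $\lambda_n=\sigma$, and (1.2) gives
$$u_n=\frac{i\varepsilon t}{1+i\varepsilon t/\gamma}\,w_n,\qquad v_n=\psi z_n.$$
Both inequalities in (3.1) are equalities. Also $t_n=(1-\varphi)w_n$ for a constant $\varphi=i\varepsilon+O(\varepsilon^2)$. Thus
$$x_{n+1}=\beta x_n+(a-\alpha_n)(1-\varphi)\big((1+\theta)x_n-\theta x_{n-1}\big).\tag{4.5}$$
The limiting recurrence, obtained by setting $\alpha_n=0$, has characteristic polynomial
$$(\xi-1)(\xi-m)+a\varphi\big((1+\theta)\xi-\theta\big).\tag{4.6}$$
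We claim that, for a suitable $t$ and small $\varepsilon$, its roots satisfy $|\xi_1|>\max\{1,|\xi_2|\}$.

If $m>1$, the roots are close to $m$ and $1$. If $m=1$, they are $1\pm\sqrt{-ia\varepsilon}+O(\varepsilon)$. In both cases the claim holds for any $t$.

Let $m<1$. Then $\xi_2\to m$ and $\xi_1=1-ia\varepsilon/(1-m)+O(\varepsilon^2)$. Apply (3.2) at $n=1$ to the solution $x_n=\xi_1^{n-1}$ of the limiting recurrence. For this solution $s_1=t_1$ and $E_1=i\varepsilon+O(\varepsilon^2)$, so
$$(|\xi_1|^2-1)\Lambda_1=\chi|v_1|^2-Q|u_1|^2-S|E_1|^2=\varepsilon^2\big[\chi(1-t)^2-Qt^2-S\big]+O(\varepsilon^3).$$
Moreover $\Lambda_1\to(1-m)/a>0$ as $\varepsilon\to0$. If $S\le0$, the bracket is positive for $t=0$. If $S>0$, take $t=-S/Q$. The bracket then equals $S(1+S/Q)(\chi\Theta-1)>0$. This proves the claim.

If $\theta=0$, then (4.5) multiplies $x_n$ by nonzero factors tending to $\xi_1$, so any $x_1\ne0$ gives an unbounded sequence.

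If $\theta>0$, the transition matrices of (4.5) are invertible and converge to a matrix with eigenvalues $\xi_1,\xi_2$. Let $(X_1,X_2)$ be coordinates in its eigenbasis. For all large $n$, the transition matrices preserve the cone $|X_2|\le|X_1|$, and on this cone they multiply $|X_1|$ by at least $(1+|\xi_1|)/2$. By invertibility, some initial pair reaches a nonzero point of the cone at such an index. Its orbit is unbounded. □

**Remark 4.5**

(a) For $\theta=0$ and $\kappa<1$, the inequality $\chi\Theta>1$ means $\delta<\delta^*$. The range in Theorem 3.8 is therefore exact.

(b) For $\kappa=1$ and $\Theta>1$, Theorem 4.4 shows that no constant $\delta$ works, however small the prescribed bound on $L$ is.

(c) Some restriction of the form (3.3) is necessary. Let $\kappa=1$, $\Theta<1$, $H=C=\mathbb R$, $A=0$, $f=0$ and $T=(1-L)I$. Then (4.5) holds with $\varphi=(1-\delta)L$. If $m(1-\delta)L\ge2$, the polynomial (4.6) is negative at $-1$ and positive at $1$. It has one root below $-1$ and one in $(-1,1)$, so the argument above gives an unbounded orbit.

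## 5 Conclusion

When $\limsup\beta_n<1$, the method of Jolaoso and Aphane cannot be extended to Lipschitz pseudocontractions with inertia of upper limit at most 1/2, whatever averaging parameters are used. Every constant inertia above 1/2 permits the extension for suitable $\beta$ and $\gamma$. For constant parameters the dividing surface is $\Theta=1$. For strict pseudocontractions, vanishing inertia and constant $\beta,\delta$, the exact condition is $\delta\ge\delta^*$.

We have not settled the case $\limsup\beta_n=1$ or the boundary case $\chi\Theta=1$ with $\theta>0$, and the constant $\ell$ in (3.3) has not been optimized.
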